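\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\def\X{\mathcal{X}}
\def\Q{\mathcal{Q}}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\real{\mathbb{R}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\LARGE\bf Optimal Per-Round Market Clearing for Mirror Ascent Learners in Continuous Games with Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players in a concave game learn by mirror ascent and share $M$ resources, whose prices are set by a coordinator. We ask how accurately prices can clear this market in every round: no resource should be overloaded, and none should be priced while it has spare capacity. We determine the optimal worst-case error in terms of the players' step size $\gamma$. For arbitrary convex action sets and a horizon of $\gamma^{-2}$ rounds, it has order $\sqrt{\gamma}$ if $M\le2$ and $\sqrt{\gamma\log(1/\gamma)}$ if $M\ge3$. On polytopes it has order $\gamma^{2/(4-q)}$ for regularizers with smoothness exponent $q\in(0,2]$, and order $\gamma$ for separable regularizers, which cover logit choice and Euclidean projection. The upper bounds are attained by memoryless price rules and require no monotonicity of the game. The lower bounds hold for every deterministic coordinator, even one that knows everything except the players' initial scores.
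\end{abstract}

\section{Introduction}
Users of a power grid, a communication network or a radio band compete for resources of limited capacity. Each user faces a reward that shifts with the behavior of the others, and online mirror ascent is a standard model of her reaction: she accumulates utility gradients in a score vector and maps the score to an action \cite{MZ}.

The capacities couple the users' decisions. Tampubolon and Boche \cite{TB} handle this coupling by mirror ascent with augmented Lagrangian (MAAL), in which a coordinator observes the total load and broadcasts one price per resource. They study the limit of the play. However, the resources are used and the prices are paid in every round, and in a general concave game there may be no limit.

In this work we ask how nearly the prices can be right \emph{at all times}. A right price prevents overload and vanishes on a resource with spare capacity. The second requirement excludes enforcing the constraints by choking off demand. We call the deviation from these two requirements the clearing error.

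The answer depends on the geometry of the mirror maps. The following table gives the optimal order of the largest error over $T$ rounds. Its last column uses the usual step size $\gamma=T^{-1/2}$.
\begin{center}\small
\begin{tabular}{lll}
\hline
Sets, regularizers & Error & In terms of $T$\\
\hline
arbitrary, $M\ge3$ & $\sqrt{\gamma\log(1/\gamma)}$ & $T^{-1/4}\sqrt{\log T}$\\
arbitrary, $M\le2$ & $\sqrt\gamma$ & $T^{-1/4}$\\
polytopes, $q$-smooth & $\gamma^{2/(4-q)}$ & $T^{-1/(4-q)}$\\
polytopes, separable & $\gamma$ & $T^{-1/2}$\\
\hline
\end{tabular}
\end{center}
The first row holds for $T$ between $\gamma^{-2}$ and any fixed power of $1/\gamma$. The other rows hold on an infinite horizon as well. Theorems \ref{T:gen}--\ref{T:sep} give the upper bounds, and Theorems \ref{T:low} and \ref{T:three} the lower bounds.

One conflict underlies all the lower bounds. A player whose load barely responds to prices can be restrained only by a high price. But a high price may abruptly drive out another player, whose threshold the coordinator cannot see.

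\subsubsection*{Relation to Prior Works}
The model is that of \cite{TB}, which builds on \cite{MZ} and on the augmented Lagrangian of \cite{MJY}. The sequels \cite{TB2,TB3} bound the constraint violation of time averages of the play. Such bounds do not control individual rounds.

Our main price rule maximizes the augmented Lagrangian exactly. It is the classical quadratic penalty rule, and the memoryless extreme of the family in \cite{TB2}. Yuan and Lamperski \cite{YL} used it with projected online gradient descent and proved a per-round violation of $O(T^{-1/6})$ for a smooth convex constraint. Later methods achieve per-round violation $O(t^{-1/2})$ \cite{KMM}, or none at all \cite{HA}. These works design the update of a single Euclidean learner whose state is her current action, and they measure only overload. Here the updates are given, the state is a hidden score, and wasted capacity counts too. We know of no earlier upper or lower bounds for this problem.

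The proofs use Hoffman's error bound \cite{Hof}, conformal decompositions \cite{Roc}, and the suffix-averaging argument of Shamir and Zhang \cite{SZ}. Theorem \ref{T:sep} is a relative of the boundedness theorems for the perceptron and for projections onto finitely many polyhedra \cite{BL,Mes,BT}, where finiteness of a set of directions also prevents drift. Classifying demand by the directions in which it can change is an idea of Baldwin and Klemperer \cite{BK}.

\subsubsection*{Basic Notations}
We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for a given norm on $\real^D$, and $\norm{\cdot}_*$ for its dual. Positive parts $[\cdot]_+$, minima and inequalities of vectors are componentwise. The $j$-th unit vector is $\mathbf e_j$.

\section{Model Descriptions}
Player $i\in\{1,\dots,N\}$ has a compact convex action set $\X_i$ and a continuous, strongly convex regularizer $\psi_i:\X_i\to\real$. Put $\X=\prod_i\X_i\subset\real^D$ and $\psi=\sum_i\psi_i$. The excess load on the $M$ resources is $g(x)=Ax-b$, and the feasible set is $\Q=\{x\in\X:g(x)\le0\}$.

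The utility gradients in round $t$ form a vector $v_t$. In a fixed concave game, $v_t=(\nabla_{x^{(i)}}u_i(X_t))_i$, where $X_t$ is the current profile. We allow any bounded sequence $(v_t)$.

\begin{assum}\label{A}
$\Q\ne\emptyset$, $\psi$ is $1$-strongly convex for $\norm{\cdot}$, $\norm{v_t}_*\le1$, and $|Ax|\le\norm{x}$ for all $x$.
\end{assum}
Apart from $\Q\ne\emptyset$, this is a choice of units. It is in force throughout, and $\Delta$ denotes the diameter of $\X$.

\subsubsection*{Mirror Map and Fenchel Coupling}
These are
\begin{align*}
\Phi(y)&=\argmax_{x\in\X}\{\inn{y}{x}-\psi(x)\},\\
F(x,y)&=\psi(x)-\psi(\Phi(y))-\inn{y}{x-\Phi(y)}.
\end{align*}
The map $\Phi$ acts on each player's block separately. The following facts are standard \cite{MZ}.

\begin{proposition}\label{P:F}
Let $x\in\X$, $z=\Phi(y)$ and $z'=\Phi(y')$. Then:
\begin{enumerate}
\item $F(x,y)\ge\frac12\norm{x-z}^2$.
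\item $\inn{y'-y}{z'-z}\ge\norm{z'-z}^2$, so $\Phi$ is $1$-Lipschitz.
\item $F(x,y')\le F(x,y)+\inn{y'-y}{z'-x}-\frac12\norm{z'-z}^2$.
\end{enumerate}
\end{proposition}
Indeed, 1) is strong convexity. The left side of 2) equals $F(z',y)+F(z,y')$, and 3) is an identity once $\frac12\norm{z'-z}^2$ is replaced by $F(z',y)$.

\subsubsection*{Clearing Error}
Given prices $\lambda_t\in\real^M_{\ge0}$ and step sizes $\gamma_t>0$, the players move as in MAAL:
\begin{equation}\label{play}
X_t=\Phi(Y_t),\qquad Y_{t+1}=Y_t+\gamma_t(v_t-A^T\lambda_t).
\end{equation}
Thus $X_{t+1}$ is their response to $\lambda_t$.

\begin{definition}
The clearing error of round $t$ is
\[
\E_t=\big|\min\{\lambda_t,\,b-AX_{t+1}\}\big|.
\]
\end{definition}
This is the natural residual of a complementarity problem \cite{FP}. If $\E_t\le\epsilon$, then no resource is overloaded by more than $\epsilon$, and every resource priced above $\epsilon$ is within $\epsilon$ of its capacity. If $\E_t=0$, then $X_{t+1}$ maximizes $\inn{Y_t+\gamma_tv_t}{x}-\psi(x)$ over $\Q$. In that case the price implements a centralized mirror step onto the feasible set.

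\subsubsection*{Algorithm}
MAAL uses the update $\lambda_{t+1}=[\lambda_t+\gamma_t(g(X_t)-\theta_t\lambda_t)]_+$, with augmentation $\theta_t\ge0$. This reacts too slowly for our purpose. Take one Euclidean player on $[-1,1]$ with $v_t=1$, constraint $x\le0$, constant step $\gamma\le1$, and $Y_0=\lambda_0=0$. Then $\lambda_t\le\gamma t$ and $Y_t\ge\gamma t-(\gamma t)^2/2$, so the overload reaches $3/8$ however small $\gamma$ is.

We keep an augmentation proportional to $\gamma_t$, as suggested in \cite{TB}, but move the price directly to the maximizer of $\inn{\lambda}{g(X_t)}-\frac\theta2|\lambda|^2$ over $\lambda\ge0$.

\begin{algorithm}
\caption{Memoryless augmented Lagrangian pricing}\label{Alg}
\begin{algorithmic}
\REQUIRE $\theta_t=4\gamma_t$ and $\lambda_0=0$.
\FOR{$t=0,1,\dots$}
\STATE The players act and update their scores by \eqref{play}.
\STATE The coordinator announces $\lambda_{t+1}=[AX_t-b]_+/\theta_{t+1}$.
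\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $p(x)=[g(x)]_+$ and $P(x)=\frac12|p(x)|^2$. A subscript $t$ on these functions, or on $g$, means evaluation at $X_t$.

\section{Geometric Description of Mirror Maps}
This section isolates two properties of mirror maps on polytopes that lead to better rates.

\subsection{Smooth Regularizers and an Error Bound}
\begin{definition}
Let $q\in(0,2]$. We call $\psi$ $q$-smooth if there is a constant $G$ such that, for all $x,x'\in\X$ and $s\in[0,1]$,
\[
s\psi(x)+(1-s)\psi(x')-\psi(sx+(1-s)x')\le G\norm{x-x'}^q.
\]
\end{definition}
This holds if $q\le1$ and $\psi$ is $q$-H\"older, or if $q>1$ and $\nabla\psi$ is $(q-1)$-H\"older. The point of the next bound is that it is uniform over all scores, however large.

\begin{proposition}\label{P:EB}
Let $\X$ be a polytope and $\psi$ be $q$-smooth. There are $\epsilon_0,C>0$ such that, for all $y$ and $0<\epsilon\le\epsilon_0$,
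\[
|p(\Phi(y))|\le\epsilon\quad\Longrightarrow\quad\min_{x\in\Q}F(x,y)\le C\epsilon^q.
\]
\end{proposition}
\begin{proof}
Describe $\X$ by finitely many inequalities $\sigma_k\ge0$, with $\sigma_k$ affine and $1$-Lipschitz. For an index set $I$, let $\Q_I=\{x\in\Q:\sigma_k(x)=0\text{ for }k\in I\}$ and $r_I=|p|+\sum_{k\in I}\sigma_k$. If $\Q_I$ is empty, then $r_I$ has a positive minimum on $\X$. Otherwise Hoffman's theorem \cite{Hof} bounds the distance from any $z\in\X$ to $\Q_I$ by a constant times $r_I(z)$.

Let $z=\Phi(y)$ and $I=\{k:\sigma_k(z)\le\epsilon\}$. There are finitely many index sets. So for small $\epsilon_0$ there is $x\in\Q_I$ with $\norm{x-z}\le H\epsilon$, where $H>0$ does not depend on $y$ or $\epsilon$.

Put $x'=z-(x-z)/H$. For $k\in I$ we have $\sigma_k(x')=(1+1/H)\sigma_k(z)\ge0$. For $k\notin I$ we have $\sigma_k(x')\ge0$ because $\norm{x'-z}\le\epsilon$. Hence $x'\in\X$. Since $x+Hx'=(1+H)z$,
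\begin{align*}
F(x,y)+HF(x',y)&=\psi(x)+H\psi(x')-(1+H)\psi(z)\\
&\le G(1+H)^{1+q}\epsilon^q.
\end{align*}
The claim follows from $F(x',y)\ge0$.
\end{proof}

\subsection{Separable Regularizers and Directions of Change}
We call $\psi$ \emph{separable} if it is a finite sum $\sum_k\phi_k(\inn{c_k}{x})$ with univariate convex $\phi_k$. Examples are the Euclidean regularizer and the negative Gibbs and Tsallis entropies.

\begin{proposition}\label{P:D}
Let $\X$ be a polytope and $\psi$ be separable. There is a finite set $\D$ of $\norm{\cdot}$-unit vectors, depending only on $\X$ and the $c_k$, such that for all $y,y'$,
\[
\Phi(y')-\Phi(y)\in\operatorname{cone}\{\xi\in\D:\inn{y'-y}{\xi}\ge0\}.
\]
\end{proposition}
\begin{proof}
Add the inequalities defining $\X$ to the sum, as terms $\phi_k$ with values $0$ and $+\infty$. The $c_k$ now span $\real^D$, so the hyperplanes $c_k^\perp$ cut $\real^D$ into finitely many pointed cones. Let $\D$ consist of the unit generators of their extreme rays.

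Let $z=\Phi(y)$ and $z'=\Phi(y')$. Write $z'-z$ as a sum of positive multiples of generators of one cone, and let $\zeta$ be one summand. For every $k$, the number $\inn{c_k}{\zeta}$ lies between $0$ and $\inn{c_k}{z'-z}$. Convexity of each $\phi_k$ therefore gives
\[
\psi(z+\zeta)-\psi(z)\le\psi(z')-\psi(z'-\zeta),
\]
with all four points in $\X$. By optimality of $z$ and $z'$, the left side is at least $\inn{y}{\zeta}$ and the right side is at most $\inn{y'}{\zeta}$.
\end{proof}

\section{Bound for the Overload via Fenchel Coupling}
Put $X_{-1}=X_0$ and
\[
d_t=X_{t+1}-X_t,\qquad U_t=P_t+\norm{d_{t-1}}^2.
\]
Under Algorithm \ref{Alg}, a resource with $\lambda_{t,j}>0$ was overloaded in round $t-1$. Its spare capacity in round $t+1$ is thus at most $|g_{t+1,j}-g_{t-1,j}|$. Consequently
\begin{equation}\label{err}
\E_t\le|p_{t+1}|+\norm{d_t}+\norm{d_{t-1}}\le4\sqrt{\max\{U_t,U_{t+1}\}},
\end{equation}
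and it suffices to bound $U_t$.

\begin{definition}
A $\gamma$-run is a sequence $X_t=\Phi(Y_t)$ with $|p_0|\le\gamma$ and, for all $t\ge0$,
\begin{equation}\label{run}
Y_{t+1}=Y_t+w_t-\tfrac14A^Tp_{t-1},\qquad\norm{w_t}_*\le\gamma.
\end{equation}
\end{definition}
Algorithm \ref{Alg} produces a $\gamma$-run whenever $X_0\in\Q$ and $\gamma_t\le\gamma$ for all $t$.

\begin{theorem}\label{T:en}
For $x\in\X$, let $L_t(x)=4F(x,Y_t)+2U_t$ and $\pi_t(x)=\inn{p_{t-1}}{g(x)}-P_{t-1}$. Then $\pi_t(x)\le P(x)$, and every round obeying \eqref{run} satisfies
\begin{align}
U_{t+1}&\le U_t-\tfrac12\norm{d_{t-1}}^2+2\gamma^2,\label{EA}\\
L_{t+1}(x)&\le L_t(x)-U_{t+1}+\pi_t(x)\nonumber\\
&\qquad+4\gamma(\norm{X_{t+1}-x}+\gamma).\label{EB}
\end{align}
\end{theorem}
\begin{proof}
First, $\pi_t(x)\le\inn{p_{t-1}}{p(x)}-\frac12|p_{t-1}|^2\le P(x)$.

Since $p$ is $1$-Lipschitz and $\nabla P=A^Tp$,
\begin{align*}
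P_{t+1}-P_t&\le\inn{p_t}{Ad_t}+\tfrac12\norm{d_t}^2\\
&\le\inn{p_{t-1}}{Ad_t}+\norm{d_t}^2+\tfrac12\norm{d_{t-1}}^2.
\end{align*}
By \eqref{run} and part 2) of Proposition \ref{P:F},
\[
\inn{p_{t-1}}{Ad_t}\le4\gamma\norm{d_t}-4\norm{d_t}^2\le2\gamma^2-2\norm{d_t}^2.
\]
Together these give \eqref{EA}.

Next expand $P$ around $X_{t-1}$ and use $\inn{p_{t-1}}{g_{t-1}}=2P_{t-1}$:
\[
\inn{p_{t-1}}{g_{t+1}}\ge P_{t+1}+P_{t-1}-\norm{d_t}^2-\norm{d_{t-1}}^2.
\]
Part 3) of Proposition \ref{P:F} now yields
\begin{align*}
&4F(x,Y_{t+1})-4F(x,Y_t)-4\gamma\norm{X_{t+1}-x}\\
&\qquad\le\inn{p_{t-1}}{g(x)-g_{t+1}}-2\norm{d_t}^2\\
&\qquad\le\pi_t(x)-U_{t+1}+\norm{d_{t-1}}^2.
\end{align*}
Adding twice \eqref{EA} proves \eqref{EB}.
\end{proof}

\section{Clearing Analysis}
\subsection{Arbitrary Action Sets}
\begin{theorem}\label{T:gen}
Every $\gamma$-run satisfies, for $t\ge1$,
\[
U_t\le\gamma^2/2+4\gamma(\Delta+\gamma)(1+\ln t).
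\]
\end{theorem}
\begin{proof}
We follow \cite{SZ}. Let $B=4\gamma(\Delta+\gamma)$ and define the suffix averages
\[
\bar U_s=\frac{U_s+\dots+U_t+2U_t}{t-s+3},\qquad s\le t.
\]
For $s<t$, sum \eqref{EB} over the rounds $s,\dots,t-1$ with $x=X_s$. Since $L_s(X_s)=2U_s$, $L_t(X_s)\ge2U_t$ and $P(X_s)\le U_s$, we obtain $\bar U_{s+1}\le U_s+B$. Hence
\[
\bar U_s=\frac{U_s+(t-s+2)\bar U_{s+1}}{t-s+3}\ge\bar U_{s+1}-\frac{B}{t-s+3}.
\]
Therefore $U_t=\bar U_t\le\bar U_1+B\ln t\le U_0+B(1+\ln t)$.
\end{proof}

With at most two resources, a different memoryless rule removes the logarithm. It charges a flat price on the most overloaded resource.

\begin{theorem}\label{T:two}
Let $M\le2$, $\gamma_t=\gamma\le1$ and $X_0\in\Q$. Let $m_t=\max_jg_{t,j}$, attained at $j_t$. Set $\lambda_{t+1}=\gamma^{-1/2}\mathbf e_{j_t}$ if $m_t>0$, and let all other prices be zero. Then $\E_t\le5(\Delta+9)\sqrt\gamma$ for all $t$.
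\end{theorem}
\begin{proof}
We have $\norm{d_t}\le\delta:=2\sqrt\gamma$, so each load changes by at most $\delta$ per round. Suppose $u<u'$ and $m_r>0$ for $u\le r<u'$. The inequality $\inn{Y_{u'+1}-Y_{u+1}}{X_{u'+1}-X_{u+1}}\ge0$ gives
\[
\sqrt\gamma\sum_{r=u}^{u'-1}(g_{u'+1}-g_{u+1})_{j_r}\le(u'-u)\gamma\Delta.
\]
So some $j\in\{j_u,\dots,j_{u'-1}\}$ has $g_{u',j}\le m_u+\Delta\sqrt\gamma+2\delta$. If moreover
\begin{equation}\label{sw}
\{j_u,\dots,j_{u'-1}\}\subset\{j_{u'-1},j_{u'}\},
\end{equation}
then $g_{u',j}\ge m_{u'}-2\delta$, and thus $m_{u'}\le m_u+\Delta\sqrt\gamma+4\delta$.

Now let $m_t>0$, and let $s$ be the first round of the current stretch of overloaded rounds. Then $m_s\le\delta$. Cut $[s,t]$ at the first and the last $r\in(s,t]$ with $j_r\ne j_{r-1}$, if there are any. This leaves at most three intervals. The outer ones satisfy \eqref{sw} because $j_u=\dots=j_{u'-1}$ there. The middle one does because $\{j_{u'-1},j_{u'}\}$ contains both resources. Hence $m_t\le(3\Delta+26)\sqrt\gamma$. The first inequality in \eqref{err} also applies to this rule and gives the claim.
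\end{proof}

\subsection{Polytopes}
By \eqref{EA}, an overload takes a long time to build up. By Proposition \ref{P:EB}, on a polytope it cannot last long. Comparing these two times gives the next rate.

\begin{theorem}\label{T:q}
Let $\X$ be a polytope and $\psi$ be $q$-smooth. There is $C=C(\X,A,b,q,G)$ such that every $\gamma$-run satisfies $\sqrt{U_t}\le C\gamma^{2/(4-q)}$ for all $t$.
\end{theorem}
\begin{proof}
Let $\epsilon=\kappa\gamma^{2/(4-q)}$, where $\kappa\ge1$ will be a large constant. The constants $C_1,C_2$ below do not depend on $\kappa$. Since always $U_t\le2\Delta^2$, we may assume $2\epsilon\le\min\{\epsilon_0,1\}$. Note that
\begin{equation}\label{ge}
\gamma\le\epsilon^{2-q/2}/\kappa\le\epsilon/\kappa.
\end{equation}
Suppose there is a first $t$ with $U_t>2\epsilon^2$. Let $s<t$ be the last earlier round with $U_s\le\epsilon^2$. By \eqref{EA} and \eqref{ge},
\begin{equation}\label{long}
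t-s\ge\epsilon^2/(2\gamma^2)\ge\kappa^2\epsilon^{q-2}/2.
\end{equation}

For $s\le r<t$, let $x_r$ minimize $L_r$ over $\Q$. As $|p_r|\le2\epsilon$, Proposition \ref{P:EB} gives $L_r(x_r)\le C_1\epsilon^q$. Also $\norm{d_r}^2\le U_{r+1}\le4\epsilon^2$. With part 1) of Proposition \ref{P:F}, this implies $\norm{X_{r+1}-x_r}\le C_2\epsilon^{q/2}$.

Apply \eqref{EB} at $x_r$, using $\pi_r(x_r)\le0$, $U_{r+1}>\epsilon^2$ and \eqref{ge}:
\[
\min_\Q L_{r+1}\le\min_\Q L_r-\epsilon^2+4(C_2+1)\epsilon^2/\kappa.
\]
For large $\kappa$, the nonnegative quantity $\min_\Q L_r$ thus falls by at least $\epsilon^2/2$ per round. So $t-s\le2C_1\epsilon^{q-2}$, which contradicts \eqref{long} once $\kappa^2>4C_1$.
\end{proof}

For separable regularizers, smoothness plays no role.

\begin{theorem}\label{T:sep}
Let $\X$ be a polytope and $\psi$ be separable. There is $C=C(A,\D)$ such that every $\gamma$-run satisfies $\sqrt{U_t}\le C\gamma$ for all $t$. In particular, with constant step size and a feasible start, the prices of Algorithm \ref{Alg} are bounded independently of $t$ and $\gamma$.
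\end{theorem}
\begin{proof}
\emph{Step 1: reduced penalties.} Let $S$ range over the finitely many subspaces of $\real^M$ spanned by subsets of $A\D$, including $\{0\}$. Define
\[
P^S(x)=\min_{s\in S}\tfrac12|[g(x)+s]_+|^2.
\]
This is half the squared distance from $g(x)$ to the polyhedral cone $\real^M_{\le0}+S$. Hence $P^S$ is convex, $P^S=\frac12|p^S|^2$ and $\nabla P^S=A^Tp^S$, where $p^S(x)$ is the projection of $g(x)$ onto the polar cone $K_S=\real^M_{\ge0}\cap S^\perp$. From $\inn{p}{p^S}\ge\inn{g}{p^S}=|p^S|^2$ we get
\begin{equation}\label{F1}
|p-p^S|^2\le2(P-P^S).
\end{equation}

We claim that there is $H=H(A,\D)>0$ such that, for all $S$, all $\xi\in\D$ and $S'=S+\real A\xi$,
\begin{equation}\label{F2}
P^S-P^{S'}\le H\inn{p^S}{A\xi}^2.
\end{equation}
The space $\real^M$ is covered by finitely many polyhedra, on each of which the projection onto $K_S$ equals the orthogonal projection $\Pi$ onto the span of a face of $K_S$. So the convex $C^1$ function $\varphi(r)=P^S(x+r\xi)$ consists of finitely many pieces $\frac12|\Pi(g(x)+rA\xi)|^2$. Choose $H$ so that $1/H$ is at most every nonzero value of $|\Pi A\xi|^2$. Then each piece is constant or has $\varphi''\ge1/H$.

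The minimum of $\varphi$ is $P^{S'}(x)$, and it is attained. No constant piece lies between $0$ and the nearest minimizer $r_*$. Hence $|r_*|\le H|\varphi'(0)|$, and $\varphi(0)-\varphi(r_*)\le|\varphi'(0)||r_*|$ proves \eqref{F2}.

\emph{Step 2: a Lyapunov function.} Let $\beta_k=4(2+49H)^k$ and
\[
V_t=\max\Big\{U_t,\ \max_S\big(P^S_t+\beta_{\dim S}\gamma^2\big)\Big\}.
\]
As $V_0\le(1+\beta_M)\gamma^2$, it suffices to show $V_{t+1}\le V_t$. By \eqref{EA} and the term $S=\{0\}$,
\[
U_{t+1}\le\tfrac12U_t+\tfrac12(P_t+4\gamma^2)\le V_t.
\]
So if $V_{t+1}>V_t$, then $V_{t+1}=P^S_{t+1}+\beta\gamma^2$ for some $S$, where $\beta=\beta_{\dim S}\ge4$. From $U_{t+1}\le V_{t+1}$ we obtain
\[
\norm{d_t}^2+(P_{t+1}-P^S_{t+1})\le\beta\gamma^2.
\]
From \eqref{EA}, $U_t\le V_{t+1}$ and $U_{t+1}\ge P^S_{t+1}$, we obtain $\norm{d_{t-1}}^2\le(2\beta+4)\gamma^2\le3\beta\gamma^2$. With \eqref{F1}, these bounds give
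\begin{equation}\label{close}
|p_{t-1}-p^S_{t+1}|\le(\sqrt3+1+\sqrt2)\sqrt\beta\,\gamma\le5\sqrt\beta\,\gamma.
\end{equation}

Since $V_{t+1}>V_t$, we have $P^S_{t+1}>P^S_t$, and so $\inn{p^S_{t+1}}{Ad_t}>0$ by convexity. Proposition \ref{P:D} provides $\xi\in\D$ with
\[
\inn{p^S_{t+1}}{A\xi}>0\quad\text{and}\quad\inn{Y_{t+1}-Y_t}{\xi}\ge0.
\]
The first inequality shows that $A\xi\notin S$. The second gives $\inn{p_{t-1}}{A\xi}\le4\gamma$. By \eqref{close}, it follows that $0<\inn{p^S_{t+1}}{A\xi}\le7\sqrt\beta\,\gamma$. Now \eqref{F2} implies
\[
P^{S'}_{t+1}+\beta_{\dim S'}\gamma^2\ge P^S_{t+1}+2\beta\gamma^2>V_{t+1},
\]
contradicting the definition of $V_{t+1}$.
\end{proof}

Under Slater's condition, the results for Algorithm \ref{Alg} extend to decreasing step sizes and infeasible starts.

\begin{corollary}
Suppose $g(x)<0$ for some $x\in\X$. Let $\gamma_t=(t+1)^{-\alpha}$ with $0<\alpha<1$, and let $Y_0$ be arbitrary. Then Algorithm \ref{Alg} has $\E_t=O(\sqrt{\gamma_t\log t})$. In the settings of Theorems \ref{T:q} and \ref{T:sep}, it has $\E_t=O(\gamma_t^{2/(4-q)})$ and $\E_t=O(\gamma_t)$, respectively.
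\end{corollary}
\begin{proof}
Each round $r\ge1$ obeys \eqref{run} with $\gamma=\gamma_r$, and $\pi_r(x)\le-\sigma|p_{r-1}|$ for some $\sigma>0$. Summing \eqref{EB} gives $\sum_{r<t}|p_r|=O(t\gamma_t)$. So some $s\in[t/2,t)$ has $|p_{s-1}|+|p_s|=O(\gamma_t)$. After adding $\frac14A^T(p_s-p_{s-1})$ to $w_s$, the play from round $s$ on is an $O(\gamma_t)$-run. Apply Theorem \ref{T:gen}, \ref{T:q} or \ref{T:sep}, and then \eqref{err}.
\end{proof}

\section{Optimality Analysis}
Fix $\gamma_t=\gamma\le1$. We now give the coordinator much more information. It knows $\X$, $\psi$, $A$, $b$, $\gamma$ and the whole sequence $(v_t)$. It may choose $\lambda_t\ge0$ as any function of $X_0,\dots,X_t$. Only $Y_0$, which represents the players' earlier experience, is private.

\begin{definition}
A coordinator is $(\epsilon,T)$-accurate if $\E_t\le\epsilon$ for all $t<T$ and all $Y_0$ with $\Phi(Y_0)\in\Q$.
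\end{definition}
The upper bounds in Theorems \ref{T:gen}--\ref{T:sep} are uniform over these $Y_0$, so they are statements of exactly this kind.

All examples below use the Euclidean norm, satisfy Slater's condition, and have $\Delta\le2$ and $|Ax|\le2|x|$. Halving $(A,b)$ and doubling the prices restores Assumption \ref{A} and changes $\E_t$ by at most a factor $2$. An infinite initial score stands for a finite one of sufficiently large modulus, which produces the same first $T$ rounds.

\subsection{A Speed Limit for Prices}
Every example includes a \emph{bystander}. She has action $z\in[-1,0]$, regularizer $z^2/2$, zero utility and initial score $R\ge0$, and she adds $z$ to the load of resource $1$. She plays
\[
z_t=-\min\{1,[\Lambda_t-R]_+\},\qquad\Lambda_t=\gamma\sum_{s<t}\lambda_{s,1}.
\]

\begin{lemma}\label{L:speed}
Let the coordinator be $(\epsilon,T)$-accurate with $\epsilon<1/2$. In every play with feasible start and $R=\infty$, we have $\Lambda_{t+1}-\Lambda_t\le2\epsilon$ for all $t<T$.
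\end{lemma}
\begin{proof}
Suppose $\gamma\lambda_{t,1}>2\epsilon$, and replace $R$ by $\Lambda_t$. This leaves $X_0,\dots,X_t$, and hence $\lambda_t$, unchanged. In round $t+1$ it lowers the excess load of resource $1$ by more than $2\epsilon$, from at most $\epsilon$ to below $-\epsilon$. As $\lambda_{t,1}>\epsilon$, the new play has $\E_t>\epsilon$.
\end{proof}
From now on $R=\infty$, so the bystander always plays $0$.

\subsection{One Resource}
\begin{theorem}\label{T:low}
In each of the following cases there are a fixed two-player game with linear utilities and $M=1$, and a constant $c>0$, such that for small $\gamma$ no coordinator is $(\epsilon,\lceil2/\gamma\rceil)$-accurate:
\begin{enumerate}
\item intervals, Euclidean regularizers, and $\epsilon=c\gamma$;
\item polytopes, $q$-smooth regularizers for a given $q\in(0,2]$, and $\epsilon=c\gamma^{2/(4-q)}$;
\item convex sets, Euclidean regularizers, and $\epsilon=c\sqrt\gamma$.
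\end{enumerate}
\end{theorem}
\begin{proof}
Take $b=0$. We describe the player other than the bystander, and assume that the coordinator is accurate.

1) She chooses $x\in[0,1]$, with utility $x$, load $x$ and initial score $0$. By Lemma \ref{L:speed}, her load in round $1$ is at least $\gamma-2\epsilon$. So $\epsilon\ge\gamma/3$. This also settles 2) for $q=2$.

2) Let $q<2$. She chooses $x\in[0,1]^2$, with utility $x_2$, load $x_1$ and initial score $0$. Her regularizer is $\frac12|x|^2+\chi(x)$, where
\[
\chi(x)=\begin{cases}[x_2^2-x_1^q]_+,&q\le1,\\ [x_2^{2/q}-x_1]_+^q,&q>1.\end{cases}
\]
Her initial action is $0$. In both cases $\chi$ is convex, vanishes when $x_1^q=x_2^2$, and satisfies
\begin{equation}\label{chi}
\chi(x)\ge x_2^2/2\quad\text{if}\quad x_1^q\le x_2^2/16.
\end{equation}

For $q\le1$, $\chi$ is $q$-H\"older. For $q>1$, put $\nu=2/q-1$ and $f(x)=[x_2^{2/q}-x_1]_+^{q-1}$, so that $\nabla\chi=f(x)(-q,2x_2^\nu)$. The function $f$ is $(q-1)$-H\"older and $f(x)\le x_2^{1-\nu}$. The latter gives $f(x)(\tilde x_2^\nu-x_2^\nu)\le\tilde x_2-x_2$ for $\tilde x_2\ge x_2$, so $\nabla\chi$ is $(q-1)$-H\"older. Thus the regularizer is $q$-smooth.

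Let $\tau=\gamma t$ be the largest integer multiple of $\gamma$ not exceeding $(\gamma/4)^{q/(4-q)}$. For small $\gamma$ we have $2\le t\le1/\gamma$. Put $s=\tau^{2/q}$ and $\epsilon=64^{-1/q}s$, which has order $\gamma^{2/(4-q)}$. Then $s^2\le\tau\gamma/4\le\tau^2/8$. Since $\epsilon\le s/8$, Lemma \ref{L:speed} gives $s\Lambda_t\le s^2\tau/(4\gamma)\le\tau^2/16$.

Her action $x$ in round $t$ maximizes
\[
J(x)=\tau x_2-\Lambda_tx_1-\tfrac12|x|^2-\chi(x),
\]
so $J(x)\ge J(s,\tau)\ge\frac38\tau^2$. As $J(x)\le\tau x_2-x_2^2/2$, we get $x_2\ge\tau/2$. Accuracy requires $x_1\le\epsilon$, and then $x_1^q\le\tau^2/64\le x_2^2/16$. By \eqref{chi}, $J(x)\le\tau x_2-x_2^2\le\tau^2/4$, a contradiction.

3) She chooses a positive semidefinite $2\times2$ matrix $Z$ of trace at most $1$, such as a transmit covariance. The norm is the Frobenius norm, her utility is $Z_{22}$, and her load is $Z_{11}$. Let $\rho=\gamma^{-1/2}\ge3$ and $\epsilon=\sqrt\gamma/11$. Choose her initial score so that her score in round $t$ is
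\[
\begin{pmatrix}-\rho-\Lambda_t&\sqrt\rho\\ \sqrt\rho&\gamma t-1\end{pmatrix}.
\]
At $t=0$ this is negative semidefinite, so she starts at $Z=0$.

At $t=\lceil2/\gamma\rceil$ we have $2\le\gamma t\le3$, and $\Lambda_t\le\rho$ by Lemma \ref{L:speed}. One eigenvalue of the score is negative. The other, $\sigma\ge1$, satisfies $(\sigma+\rho+\Lambda_t)(\sigma-\gamma t+1)=\rho$, so $\sigma\le3$. Her action is therefore the rank-one projector onto the eigenvector $(\sqrt\rho,\sigma+\rho+\Lambda_t)$. This gives $Z_{11}\ge\rho/(\rho+9\rho^2)>\epsilon$, a contradiction.
\end{proof}

\subsection{Three Resources}
Finally, we show that the logarithm in Theorem \ref{T:gen} is necessary as soon as $M=3$. Two auxiliary resources act as a ratchet. The coordinator must price them in turn, and each time it does so it brings a heavier action into play.

\begin{theorem}\label{T:three}
There is $c>0$ such that, for every small $\gamma$, some instance with $M=3$, $\Delta\le2$ and Euclidean regularizers admits no $(c\sqrt{\gamma\log(1/\gamma)},\gamma^{-2})$-accurate coordinator.
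\end{theorem}
\begin{proof}
\emph{Step 1: the instance.} Put
\[
n=\Big\lfloor\tfrac16\log_2\tfrac1\gamma\Big\rfloor,\quad\epsilon=\frac{\sqrt{n\gamma}}8,\quad a=\frac\gamma{32\epsilon},\quad B_k=4^{k-n}.
\]
Besides the bystander there is one player, who chooses a probability vector $(x_0,\dots,x_n)$. The constraints are
\[
z+a\sum_kkx_k\le a,\qquad\sum_{k\equiv i\ (2)}B_kx_k\ge2\epsilon\quad(i=0,1).
\]
For small $\gamma$, the vector $(\frac12,\frac12,0,\dots,0)$ is strictly feasible.

Stage $k=2,\dots,n$ consists of the rounds $t_k\le t<t_{k+1}$, where $t_2=0$ and $t_{k+1}-t_k=2^{n-k}\lceil16/\gamma\rceil$. During stage $k$, her utility is $x_k$. Let $\ell_k=\gamma(t_{k+1}-t_k)$. Then $\ell_k\ge16$, $\ell_{k+1}=\ell_k/2$, and $T:=t_{n+1}\le\gamma^{-2}$ for small $\gamma$.

Let $\mu^k_t$ be the cumulative price, defined like $\Lambda_t$, of the constraint with $i\equiv k\pmod2$. The score of action $k$ is
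\[
y_k(t)=y_k(0)+W_k(t)-ka\Lambda_t+B_k\mu^k_t.
\]
Here $W_k$ rises from $0$ to $\ell_k$ during stage $k$ and is otherwise constant, and $W_0=W_1=0$.

Suppose the coordinator is $(\epsilon,T)$-accurate. We use three facts.
\begin{itemize}
\item By Lemma \ref{L:speed}, $a\Lambda_t$ grows by at most $\ell_k/16$ in stage $k$.
\item By accuracy, the support of $x$ always contains an even and an odd action.
\item Under projection onto the simplex, an action whose score is at least $1$ below another score has weight zero and does not affect the other weights.
\end{itemize}

Start with $y_0(0)=y_1(0)=0$ and all other initial scores equal to $-\infty$. For $k=2,\dots,n$ in turn, we will choose a finite $y_k(0)$ such that
\begin{align}
y_k(t)-y_{k-2}(t)&\le-1\quad\text{for }t\le t_k,\label{hid}\\
y_k(t_k)-y_{k-2}(t_k)&\ge-1-\ell_k/4.\label{near}
\end{align}
By \eqref{hid}, this choice does not change the actions or prices up to round $t_k$. It therefore preserves \eqref{hid} and \eqref{near} for smaller indices.

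\emph{Step 2: consequences.} Suppose the choices have been made for all indices below $k$, and let $2\le j<k$. Since $\mu^j$ is nondecreasing and $\sum_{i\ge j}\ell_i\le2\ell_j$, inequality \eqref{near} gives, for $t_{j+1}\le t\le T$,
\begin{equation}\label{dead}
y_j(t)-y_{j-2}(t)\ge-1-\tfrac14\ell_j+\ell_j-\tfrac14\ell_j>1.
\end{equation}
So action $j-2$ is unused from round $t_{j+1}$ on. It follows that the support is $\{j-2,j-1\}$ in round $t_j$, and $\{j-1,j\}$ in round $t_{j+1}$.

Hence $y_j-y_{j-1}$ is at least $-2-\ell_j/4$ at $t_j$ and at most $1$ at $t_{j+1}$. Apart from the term $-B_{j-1}\mu^{j-1}$, this difference gains at least $\frac{15}{16}\ell_j$ during stage $j$. Therefore
\begin{equation}\label{forced}
B_{j-1}\big(\mu^{j-1}_{t_{j+1}}-\mu^{j-1}_{t_j}\big)\ge\tfrac{11}{16}\ell_j-3\ge\tfrac12\ell_j.
\end{equation}

\emph{Step 3: the choice of $y_k(0)$.} For $t\le t_k$, the difference $y_k-y_{k-2}$ along the current prices equals a constant of our choice plus
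\[
h(t)=15B_{k-2}\mu^k_t-2a\Lambda_t-W_{k-2}(t).
\]
We claim that $h(t)\le h(t_k)+\ell_k/4$ for all $t\le t_k$.

If $t$ lies in stage $k-1$, then only the middle term can decrease between $t$ and $t_k$, and by at most $\ell_{k-1}/8=\ell_k/4$.

If $t$ lies in a stage $i\le k-2$, choose $j\in\{i+1,i+2\}$ with $j\equiv k-1\pmod2$. Then $j\le k-1$, $\mu^{j-1}=\mu^k$ and $B_{j-1}\le B_{k-2}$. By \eqref{forced},
\[
h(t_k)-h(t)\ge\tfrac{15}2\ell_j-\tfrac14\ell_i-\ell_{k-2}\ge\big(\tfrac{15}8-\tfrac54\big)\ell_i>0.
\]
This proves the claim. Choosing $y_k(0)$ so that $\max_{t\le t_k}(y_k-y_{k-2})=-1$ now gives \eqref{hid} and \eqref{near}.

\emph{Step 4: conclusion.} Once all scores are chosen, \eqref{dead} holds for every $2\le j\le n$. So only actions $n-1$ and $n$ are used in round $T$, and resource $1$ is overloaded by at least $(n-2)a=2\epsilon(n-2)/n$. For $n>4$ this exceeds $\epsilon$, contradicting accuracy.
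\end{proof}

\begin{remark}
The time-varying utility in Theorem \ref{T:three} can be generated by a fixed concave game. Add a Euclidean player on $[0,1]$ with no load, initial score $0$ and constant gradient $1/(\gamma T)$. She plays $t/T$, and the main player's gradient can be written as a continuous function of this action. Also, adding constraints $0\le1$ extends each lower bound to every larger $M$.
\end{remark}

\section{Discussions and Outlooks}
We have found the optimal order of the per-round clearing error in each of the four classes of the introduction. Memoryless rules that see only delayed loads attain it. For a deterministic coordinator, neither memory nor knowledge of the game improves the worst-case order while the scores remain private. The players' geometry does matter. With the same Euclidean regularizer and step size $T^{-1/2}$, the error is $O(T^{-1/2})$ on every fixed polytope, but can be of order $T^{-1/4}$ on $2\times2$ covariance matrices.

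Three questions remain. The instance in Theorem \ref{T:three} depends on $\gamma$ and has dimension of order $\log(1/\gamma)$, and we do not know whether a single fixed instance forces the logarithm. The constant in Theorem \ref{T:sep} is exponential in $M$, which may be avoidable for network constraints. Finally, our lower bounds concern deterministic coordinators, and the proof of Theorem \ref{T:three} uses this in an essential way. It would be interesting to know whether random prices can remove the logarithm.

\begin{thebibliography}{99}
\bibitem{TB} E.~Tampubolon and H.~Boche, ``Semi-decentralized coordinated online learning for continuous games with coupled constraints via augmented Lagrangian,'' arXiv preprint, Oct. 2019.
\bibitem{MZ} P.~Mertikopoulos and Z.~Zhou, ``Learning in games with continuous action sets and unknown payoff functions,'' \emph{Math. Program.}, vol.~173, 2019.
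\bibitem{MJY} M.~Mahdavi, R.~Jin, and T.~Yang, ``Trading regret for efficiency: Online convex optimization with long term constraints,'' \emph{J. Mach. Learn. Res.}, vol.~13, 2012.
\bibitem{TB2} E.~Tampubolon and H.~Boche, ``Pricing mechanism for resource sustainability in competitive online learning multi-agent systems,'' arXiv:1910.09314.
\bibitem{TB3} E.~Tampubolon and H.~Boche, ``Coordinated online learning for multi-agent systems with coupled constraints and perturbed utility observations,'' arXiv:2010.10878.
\bibitem{YL} J.~Yuan and A.~Lamperski, ``Online convex optimization for cumulative constraints,'' in \emph{NeurIPS}, 2018, arXiv:1802.06472.
\bibitem{KMM} P.~Kolev, G.~Martius, and M.~Muehlebach, ``Online learning under adversarial nonlinear constraints,'' in \emph{NeurIPS}, 2023, arXiv:2306.03655.
\bibitem{HA} S.~Hutchinson and M.~Alizadeh, ``Constrained online convex optimization with Polyak feasibility steps,'' in \emph{ICML}, 2025, arXiv:2502.13112.
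\bibitem{Hof} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.
\bibitem{Roc} R.~T. Rockafellar, ``The elementary vectors of a subspace of $R^N$,'' in \emph{Combinatorial Mathematics and Its Applications}. Univ. of North Carolina Press, 1969.
\bibitem{SZ} O.~Shamir and T.~Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{ICML}, 2013.
\bibitem{BL} H.~D. Block and S.~A. Levin, ``On the boundedness of an iterative procedure for solving a system of linear inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~26, 1970.
\bibitem{Mes} R.~Meshulam, ``On products of projections,'' \emph{Discrete Math.}, vol.~154, 1996.
\bibitem{BT} H.~H. Bauschke and T.~T. Tung, ``On a result by Meshulam,'' arXiv:2506.22553.
\bibitem{BK} E.~Baldwin and P.~Klemperer, ``Understanding preferences: `Demand types', and the existence of equilibrium with indivisibilities,'' \emph{Econometrica}, vol.~87, 2019.
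\bibitem{FP} F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\end{thebibliography}
\end{document}
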